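# Margin Distribution Learning in Dynamic Environments at the Rate $T^{1/3}V_T^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic optimal margin distribution machine (ODM) has dynamic regret $\widetilde O(\sqrt{TV_T})$, where $V_T$ is the function variation. This rate is minimax optimal for strongly convex losses observed through one noisy gradient per round. We show that it is not optimal for ODM, even when the examples are random and $V_T$ measures only the drift of the risks. Without knowing $V_T$, our method attains $O(\log T+T^{1/3}V_T^{2/3})$ in every dimension, and we prove a matching lower bound. A polynomial-time variant loses a factor $\log^{2/3}T$. We also determine the rate for general smooth, strongly convex losses with bounded gradient variance. It is $\Theta(\log T+d^{1/6}T^{1/3}V_T^{2/3})$ in dimension $d\le T/V_T$.

## Introduction

Margin theory suggests that generalization depends on the whole distribution of margins (Gao and Zhou 2013). ODM turns this observation into a convex learning problem (Zhang and Zhou 2019). Zhang, Zhao, and Jin (2020) brought ODM to changing environments with an ensemble of restarted learners. Their main theorem bounds the dynamic regret by $\widetilde O(\sqrt{TV_T})$. They regard this as essentially optimal because of a lower bound of Besbes, Gur, and Zeevi (2015).

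Three lines of work bear on that bound. First, strongly adaptive methods attain $O(\log T+\sqrt{TV_T\log T})$ without knowing $V_T$ (Zhang et al. 2018). Taking expectations in their argument gives the same bound for random examples, with $V_T$ the variation of the risks.

Second, playing the minimizer of the previous loss has regret linear in the variation of the *observed* losses (see Zhao and Zhang 2021). This is better for deterministic losses. For random examples it is vacuous, since the observed variation is linear in $T$ even without drift.

Third, the rate $\widetilde O(1+T^{1/3}P_T^{2/3})$ is known for comparators of path length $P_T$ (Baby and Wang 2022; Huang and Wang 2025). It was recently obtained on general convex domains (Wang, Zhao, and Zhou 2026) and without dimension dependence (Wang et al. 2026). However, changing an ODM risk by $\epsilon^2$ can move its minimizer by $\epsilon$. In terms of $V_T$, these bounds give nothing better than $\sqrt{TV_T}$ (Proposition 1).

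To our knowledge, $\sqrt{TV_T}$ has therefore remained the best rate for learning ODM from drifting distributions. Yet the lower bound of Besbes et al. does not cover this problem. Their learner sees one noisy gradient, and their variation is measured only on the convex hull of the minimizers. We prove the following.

- The minimax dynamic regret of ODM is $\Theta(\log T+T^{1/3}V_T^{2/3})$. It is attained without knowing $V_T$ and with no dependence on the dimension. For constant variation, the regret falls from $T^{1/2}$ to $T^{1/3}$. The same algorithm retains the linear bound for deterministic losses, up to an additive $O(\log T)$.
- For general smooth, strongly convex losses, the drift term gains a factor of order exactly $d^{1/6}$, until it reaches $\sqrt{TV_T}$ at $d=T/V_T$.

The method splits the gradient into spatial scales and gives each scale its own memory. The component at scale $s$ may drift by $V_T/s$, but its sampling noise is only of order $s$. A short window therefore suffices to track it.

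We begin with the setting and the algorithm. The upper bounds come next, then the lower bounds and some open questions.

## Preliminaries

Let $\mathcal B$ be the closed Euclidean unit ball of $\mathbb R^d$, and write $[T]=\{1,\dots,T\}$ and $[a]_+=\max\{a,0\}$. We assume $T\ge3$. For a radius $R\ge1$, put $\mathcal K=R\mathcal B$, $\mathcal W=2R\mathcal B$ and $\|h\|_\infty=\sup_{w\in\mathcal W}|h(w)|$. The letter $C$ and the asymptotic notation hide constants depending only on the parameters $\alpha,L,\sigma,R$ or $\lambda,\mu,\theta$ introduced below. They never depend on $d$, $T$ or $V_T$.

### Margin Distribution

For an example $(x_t,y_t)$ with $\|x_t\|\le1$ and $y_t=\pm1$, let $z_t=y_tx_t$. Given $\lambda>0$, $\mu\ge0$ and $\theta\in[0,1)$, the ODM loss is
$$
f_t(w)=\tfrac12\|w\|^2+\lambda\phi(w^\top z_t),\qquad
\phi(m)=\frac{[1-\theta-m]_+^2+\mu[m-1-\theta]_+^2}{(1-\theta)^2}.
$$
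The derivative $\phi'$ is Lipschitz with constant $L_\phi=2\max\{1,\mu\}/(1-\theta)^2$.

### Dynamic Environments

In round $t$ the learner chooses $w_t$ and then observes the function $f_t$. The losses are independent random functions with finite risks $F_t=\mathbb Ef_t$. For ODM, $z_t$ is drawn from an arbitrary distribution $\mathcal D_t$ on $\mathcal B$.

**Assumption 1.** On $\mathcal W$, each $f_t$ has an $L$-Lipschitz gradient, each $F_t$ is $\alpha$-strongly convex, and $\mathbb E\|\nabla f_t(w)-\nabla F_t(w)\|^2\le\sigma^2$. Moreover, $\nabla F_t(w_t^\star)=0$ for some $w_t^\star\in\mathcal K$.

ODM always satisfies this assumption, with $\alpha=1$, $L=1+\lambda L_\phi$, $R=\max\{1,\sqrt\lambda\}$ and $\sigma=\lambda\max_{|m|\le2R}|\phi'(m)|$. Indeed, its global minimizer obeys $\lambda=F_t(0)\ge F_t(w_t^\star)+\frac12\|w_t^\star\|^2\ge\|w_t^\star\|^2$.

The dynamic regret and the two variations are
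$$
\text{D-Regret}_T=\mathbb E\sum_{t\in[T]}\big(F_t(w_t)-F_t(w_t^\star)\big),
$$
$$
V_T=\sum_{t<T}\|F_{t+1}-F_t\|_\infty,\qquad
\widehat V_T=\mathbb E\sum_{t<T}\|f_{t+1}-f_t\|_\infty .
$$
Jensen's inequality gives $V_T\le\widehat V_T$. The setting of Zhang, Zhao, and Jin (2020) is the case in which every $\mathcal D_t$ is a point mass. Our algorithm is deterministic, so in that case its guarantee holds for each individual sequence.

## The Proposed Method

Like dynamic ODM, our method combines candidate learners whose memory lengths form a geometric sequence. The improvement comes from the candidates.

### Candidate Learner

Let $\mathcal E$ be the space of continuous functions on $\mathcal B$ with the supremum norm. We identify a vector $g$ with the function $u\mapsto g^\top u$, which preserves norms.

A *probe* is a family of linear maps $D_{s,w}$ from losses to $\mathcal E$, indexed by $s\in(0,\frac12]$ and $w\in\mathcal K$. It approximates the gradient at $w$ at scale $s$. We use three probes, all of which commute with expectation.

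- **(a) Finite differences.** Set $D_{s,w}f(u)=\big(f(w+su)-f(w)\big)/s$.
- **(b) Averaging the margin mean.** Let $k=\lceil\log_2T\rceil$ and $b=1+\frac sk(U_1+\dots+U_k)$, where the $U_i$ are independent and uniform on $[0,1]$. Put $\bar f(w)=\mathbb E_b[b^2f(w/b)]$ and $D_{s,w}f=\nabla\bar f(w)$.
- **(c) Smoothed differences.** Let $\zeta$ be uniform on $\mathcal B$ and $\rho=sd^{-1/4}$. Put $\bar f(w)=\mathbb E_\zeta f(w+s\zeta)$ and $D_{s,w}f(u)=\big(\bar f(w+\rho u)-\bar f(w)\big)/\rho$.

Write $Q_{s,w}f=D_{s,w}f-\nabla f(w)$. A probe has *sensitivity* $\Gamma$, with constant $c$, if for all $s,w,t,t'$ and all $\mathcal I\subseteq[T]$,
$$
\|Q_{s,w}F_t\|\le cs,\qquad
\mathbb E\Big\|\sum_{t\in\mathcal I}Q_{s,w}(f_t-F_t)\Big\|\le cs\sqrt{|\mathcal I|},\tag{1}
$$
$$
\|D_{s,w}(F_t-F_{t'})\|\le\frac{\Gamma}{s}\|F_t-F_{t'}\|_\infty+\frac{cs}{T}.\tag{2}
$$

A *stream* with spacing $q$ is a residue class of rounds modulo $q$. Algorithm 1 estimates the current mean of a sequence $X_1,X_2,\ldots\in\mathcal E$ from one stream. It combines the median method (Nemirovski and Yudin 1983; Hsu and Sabato 2016) with Lepski's rule. The thresholds are inflated at short windows, as in Lepski, Mammen, and Spokoiny (1997). Huang and Wang (2025) use a related rule to select one window for the entire loss. Ties are broken by a fixed measurable rule throughout.

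**Algorithm 1: Tracking one scale**

*Input:* round $t$, a stream with spacing $q$, a power of two $N\in[1,T]$, and a noise level $\varsigma$.

1. Let $N_t$ be the largest power of two $n\in[1,N]$ with $13qn<t$, or $\frac12$ if there is none. Set $\tau_n=\varsigma N_t^{1/4}n^{-3/4}$ and $Y_{1/2}=0$.
2. For $n=1,2,4,\dots,N_t$, split the $13n$ rounds of the stream in $[t-13qn,t-1]$ into 13 consecutive groups of size $n$. Average $X$ over each group. Let $Y_n$ be the average whose median distance to the 13 averages is smallest.
3. Return $Y_n$ for the largest $n\in\{\frac12,1,\dots,N_t\}$ such that $\|Y_n-Y_{n'}\|\le18\tau_{n'}$ for all smaller $n'$ in this set.

To estimate a gradient we use a telescoping sum, as in multilevel Monte Carlo (Giles 2008). Given a memory $N=2^J$ and a point $w$, put $s_j=2^{-j-1}$ and
$$
X_t^0=D_{s_0,w}f_t,\qquad X_t^j=D_{s_j,w}f_t-D_{s_{j-1},w}f_t\quad(1\le j\le J).
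$$
On a stream $\mathcal S$, apply Algorithm 1 to each $X^j$, with memory $N2^{-j}$ and noise level $\varsigma_j=(3c+2\sigma+4LR)s_j$. Let $\hat g_t(w;\mathcal S)$ be a vector nearest in $\mathcal E$ to the sum of the $J+1$ outputs.

A candidate runs gradient descent afresh in each round, with a different stream at every step. Let $M=\lceil2L^2/\alpha^2\rceil$ and $I=M\lceil\log_2T\rceil$. For $i=kM+l$ with $0\le l<M$, set
$$
q_i=M2^{k+1},\qquad \mathcal S_i=\{t:\ t\equiv M2^k+l \pmod{q_i}\}.
$$
These streams are disjoint: for $t\in\mathcal S_i$, we have $l=t\bmod M$, and $(t-l)/M$ is an odd multiple of $2^k$. In round $t$, the candidate starts from $w^{(I)}=0$ and computes
$$
w^{(i)}=\Pi_{\mathcal K}\Big(w^{(i+1)}-\frac{\alpha}{L^2}\,\hat g_t(w^{(i+1)};\mathcal S_i)\Big),\qquad i=I-1,\dots,0,\tag{3}
$$
where $\Pi$ is Euclidean projection. It outputs $w^{(0)}$.

### Multiscale ODM

We merge two learners by the adaptive gradient method of Bartlett, Hazan, and Rakhlin (2007). Given their outputs $a_t,a_t'\in\mathcal K$, let $\delta_t=a_t'-a_t$. Starting from $p_1=0$, Merge plays $w_t=a_t+p_t\delta_t$ and updates
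$$
A_t=1+\alpha\sum_{i\le t}\|\delta_i\|^2,\qquad
p_{t+1}=\Pi_{[0,1]}\big(p_t-\nabla f_t(w_t)^\top\delta_t/A_t\big).
$$

**Algorithm 2: Multiscale ODM**

1. Let $2^m$ be the largest power of two not exceeding $T/\log T$. For $0\le i\le m$, let $\mathcal A_i$ be the candidate with memory $2^{m-i}$.
2. Let $\mathcal G$ play $0$ in round 1, and a minimizer of $f_{t-1}$ over $\mathcal K$ in round $t\ge2$.
3. Play $\mathrm{Merge}(\mathcal G,\mathrm{Merge}(\mathcal A_0,\mathrm{Merge}(\mathcal A_1,\dots,\mathcal A_m)))$, where the merges are nested pairwise.

No step uses $V_T$.

## Theoretical Analysis

We first bound the regret of Algorithm 2 and then show that the bounds are tight.

### Dynamic Regret

The first lemma contains all the dependence on the loss class.

**Lemma 1.** *For ODM, probe (a) has sensitivity $2$ and probe (b) has sensitivity $O(\log T)$. Under Assumption 1 alone, probe (c) has sensitivity $2d^{1/4}$. In each case $c=O(1)$.*

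*Proof.* Let $n=|\mathcal I|$, and let $\varepsilon_t$ be independent uniform signs. For probes (a) and (c), only values on $\mathcal W$ are used, and (2) follows directly from the definition.

*Probe (a).* We have $Q_{s,w}f_t(u)=\frac s2\|u\|^2+\lambda\psi_t(u^\top z_t)$, where
$$
\psi_t(a)=\frac{\phi(w^\top z_t+sa)-\phi(w^\top z_t)}s-a\,\phi'(w^\top z_t).
$$
Here $\psi_t(0)=0$ and $|\psi_t'|\le L_\phi s$ on $[-1,1]$. This gives the first part of (1). Symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12), applied conditionally on the $z_t$, give
$$
\mathbb E\Big\|\sum_{t\in\mathcal I}Q_{s,w}(f_t-F_t)\Big\|
\le2\lambda\,\mathbb E\sup_{u\in\mathcal B}\Big|\sum_{t\in\mathcal I}\varepsilon_t\psi_t(u^\top z_t)\Big|
\le4\lambda L_\phi s\,\mathbb E\Big\|\sum_{t\in\mathcal I}\varepsilon_tz_t\Big\|.
$$
The last expectation is at most $\sqrt n$.

*Probe (b).* Direct substitution gives $\bar f_t(w)=\frac12\|w\|^2+\lambda\bar\phi(w^\top z_t)$, where
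$$
\bar\phi(m)=\mathbb E_b\,\frac{[(1-\theta)b-m]_+^2+\mu[m-(1+\theta)b]_+^2}{(1-\theta)^2}.
$$
Each of the two terms of $\phi$ is shifted by at most $2s$, so $|\bar\phi'-\phi'|\le4L_\phi s$. The $Q_{s,w}f_t$ are thus independent vectors of norm $O(s)$, which proves (1).

Averaging a function over a uniform shift of length $\ell$ gains one derivative and multiplies the bound on the highest derivative by at most $2/\ell$. Each term of $\phi$ is averaged $k$ times with $\ell\ge(1-\theta)s/k$. Hence $\bar\phi^{(k+1)}$ is Lipschitz with constant
$$
\Lambda=2L_\phi\Big(\frac{2k}{(1-\theta)s}\Big)^k .
$$
Fix a unit vector $u$, put $h=F_t-F_{t'}$, and let $g(a)=\bar h(w+au)$ for $|a|\le1$. Since $1\le b\le\frac32$, we have $|g|\le3\|h\|_\infty$. The regularizers cancel in $h$, so $g^{(k+1)}$ is $2\lambda\Lambda$-Lipschitz.

Let $p$ be the Taylor polynomial of $g$ at $0$ of degree $k+1$, and let $r=(1-\theta)s/(8e)$. Using $k!\ge(k/e)^k$, we get $|g-p|\le Cr^24^{-k}$ on $[-r,r]$. Bernstein's inequality for polynomials now yields
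$$
|g'(0)|=|p'(0)|\le\frac{k+1}r\max_{|a|\le r}|p(a)|
\le\frac{3(k+1)}r\|h\|_\infty+Cr(k+1)4^{-k}.
$$
Since $g'(0)=u^\top D_{s,w}h$ and $(k+1)4^{-k}\le1/T$, this proves (2).

*Probe (c).* Almost everywhere in $\mathcal W$, the Hessian $H_t$ of $f_t$ exists, is symmetric, and has operator norm at most $L$. Set $H_t=0$ at all other points of $\mathbb R^d$. Taylor's formula for $\bar f_t$ gives
$$
Q_{s,w}f_t(u)=\big(\nabla\bar f_t(w)-\nabla f_t(w)\big)^\top u
+\rho\int_0^1(1-a)\,u^\top\mathbb E_\zeta[H_t(w+a\rho u+s\zeta)]\,u\,da .
$$
Both terms have norm at most $Ls$, which proves the first part of (1). The first term is a vector, so it contributes at most $Ls\sqrt n$ to the second part. By symmetrization, the other term contributes at most $\rho\,\mathbb EZ$, where
$$
Z=\sup_{\|v\|\le\rho}\int\|S(x)\|\,d\nu_v(x),\qquad S(x)=\sum_{t\in\mathcal I}\varepsilon_tH_t(x),
$$
and $\nu_v$ is the uniform distribution on $w+v+s\mathcal B$.

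We bound $Z$ by a PAC-Bayesian change of measure, a technique used for suprema by Catoni and Giulini (2017). Let $\nu=\mathcal N(w,s^2\mathrm{Id}/d)$. The volume formula for the ball and Stirling's formula give
$$
\mathrm{KL}(\nu_v\|\nu)\le\log\big((d/2)!\,(2e/d)^{d/2}\big)+\frac{d\rho^2}{2s^2}\le C\sqrt d .
$$
For every $x$ and $\eta>0$, the moment bound for matrix Rademacher series (Tropp 2012) gives $\mathbb Ee^{\eta\|S(x)\|}\le2d\,e^{\eta^2nL^2/2}$. The Donsker–Varadhan inequality gives
$$
\eta Z\le C\sqrt d+\log\int e^{\eta\|S(x)\|}d\nu(x).
$$
By Jensen's inequality, $\eta\,\mathbb EZ\le C\sqrt d+\log(2d)+\eta^2nL^2/2$. Choosing $\eta=d^{1/4}/(L\sqrt n)$ gives $\rho\,\mathbb EZ\le Cs\sqrt n$. □

The next lemma bounds the cost of tracking one scale.

**Lemma 2.** *Let $X_t\in\mathcal E$ be independent, with means $m_t$ satisfying $\|m_t\|\le\varsigma$. Suppose that, for some $v_i\ge0$, all $\mathcal I\subseteq[T]$ and all $t'<t$,*
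$$
\mathbb E\Big\|\sum_{t\in\mathcal I}(X_t-m_t)\Big\|\le\varsigma\sqrt{|\mathcal I|},\qquad
\|m_t-m_{t'}\|\le\sum_{t'\le i<t}v_i+\frac\varsigma T .
$$
*Then the output $\hat m_t$ of Algorithm 1 satisfies $\mathbb E\|\hat m_t-m_t\|^2\le e_t^2$. The numbers $e_t$ depend only on $t,q,N,\varsigma$ and $(v_i)$, and*
$$
\sum_{t\in[T]}e_t^2\le Cq\Big(\varsigma^2\frac TN+\varsigma^2\log T+\varsigma\sqrt N\sum_iv_i\Big).
$$

*Proof.* Fix $t$. Call a size $n\ge1$ *good* if at least 7 of its 13 averages lie within $3\tau_n$ of $m_t$. In that case one of these averages has median distance at most $6\tau_n$, and hence so does $Y_n$. Any two sets of 7 averages intersect, so $\|Y_n-m_t\|\le9\tau_n$. This inequality also holds for $n=\frac12$, because $\tau_{1/2}\ge\varsigma$. We call that size good as well.

Let $n$ be the largest size such that all sizes up to $n$ are good. It passes the test in step 3, so $\|\hat m_t-m_t\|\le27\tau_n$. Either $n=N_t$ or $2n$ is not good. Therefore
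$$
\|\hat m_t-m_t\|^2\le C\Big(\frac{\varsigma^2}{N_t}+\sum_{n=1,2,4,\dots,N_t}\tau_n^2\,\mathbf 1[n\text{ is not good}]\Big).
$$

Put $B_{t,n}=\sum_{t-13qn\le i<t}v_i$, and suppose first that $B_{t,n}\le\tau_n$. Since $\varsigma/T\le\tau_n$, each average has its mean within $2\tau_n$ of $m_t$. By Markov's inequality, it deviates from its mean by more than $\tau_n$ with probability at most $(n/N_t)^{1/4}$. The groups are independent, so $n$ fails to be good with probability at most $\binom{13}7(n/N_t)^{7/4}$. If instead $B_{t,n}>\tau_n$, then $\tau_n^2\le\tau_nB_{t,n}$. In both cases,
$$
\tau_n^2\Pr[n\text{ is not good}]\le\tau_nB_{t,n}+C\frac{\varsigma^2}{N_t}\Big(\frac n{N_t}\Big)^{1/4}.
$$
We may thus take $e_t^2=C\big(\varsigma^2/N_t+\sum_n\tau_nB_{t,n}\big)$.

Since $N_t\ge\min\{N,t/(26q)\}$, we have $\sum_t1/N_t\le T/N+Cq\log T$. Also $\tau_n\le\varsigma N^{1/4}n^{-3/4}$ and $\sum_tB_{t,n}\le13qn\sum_iv_i$. Summing $N^{1/4}n^{1/4}$ over powers of two $n\le N$ gives $O(\sqrt N)$, which finishes the proof. □

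The drift enters Lemma 2 multiplied by the noise level. This product does not grow at fine scales, so the errors of all scales can be summed.

**Lemma 3.** *With a probe of sensitivity $\Gamma$ and $c=O(1)$, the candidate with memory $N$ has dynamic regret $O(\Phi(N))$, where*
$$
\Phi(N)=T/N+\log T+\Gamma V_T\sqrt N .
$$

*Proof.* Fix $w\in\mathcal K$ and a stream $\mathcal S$ with spacing $q$. We have $X_t^0=\nabla f_t(w)+Q_{s_0,w}f_t$ and $\|\nabla F_t(w)\|\le2LR$. For $j\ge1$ we have $X_t^j=Q_{s_j,w}f_t-Q_{s_{j-1},w}f_t$. By (1) and (2), Lemma 2 applies to $X^j$ with noise level $\varsigma_j$ and $v_i=2\Gamma\|F_{i+1}-F_i\|_\infty/s_j$. It gives numbers $e_{t,j}$, independent of $w$, with
$$
\sum_te_{t,j}^2\le Cq\Big(2^{-j}\frac TN+4^{-j}\log T+2^{-j/2}\,\Gamma V_T\sqrt N\Big)\le Cq\,2^{-j/2}\Phi(N).
$$

The means of the $X_t^j$ sum to $D_{s_J,w}F_t$, which is within $c/N$ of $\nabla F_t(w)$. Passing to a nearest vector at most doubles the distance to the vector $\nabla F_t(w)$. Set $\epsilon_t(q)=2\sum_je_{t,j}+2c/N$. Minkowski's inequality gives
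$$
\mathbb E\|\hat g_t(w;\mathcal S)-\nabla F_t(w)\|^2\le\epsilon_t(q)^2,\qquad
\sum_t\epsilon_t(q)^2\le Cq\,\Phi(N).\tag{4}
$$

Let $\gamma=(1-\alpha^2/L^2)^{1/2}$, so that $\gamma^M\le\frac12$. Expanding the square and using strong convexity and smoothness shows that
$$
\big\|w-\tfrac\alpha{L^2}\nabla F_t(w)-w_t^\star\big\|\le\gamma\|w-w_t^\star\| .
$$
In (3), the point $w^{(i+1)}$ depends only on streams with index larger than $i$. It is independent of the losses in $\mathcal S_i$, so (4) applies conditionally on it. Projection is nonexpansive, and therefore
$$
\big(\mathbb E\|w^{(0)}-w_t^\star\|^2\big)^{1/2}\le\frac RT+\frac\alpha{L^2}\sum_{i<I}\gamma^i\epsilon_t(q_i).
$$
Now $\sum_i\gamma^i\sqrt{q_i}\le M\sum_{k\ge0}2^{-k}\sqrt{M2^{k+1}}=O(1)$. By (4) and Minkowski's inequality over $t$, the expected squared distances sum to $O(\Phi(N))$. Finally, $F_t(w)-F_t(w_t^\star)\le\frac L2\|w-w_t^\star\|^2$. □

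**Lemma 4.** *The dynamic regret of Merge exceeds that of either input by at most $C\log T$.*

*Proof.* Fix $p\in\{0,1\}$ and let $g_t=\nabla f_t(w_t)^\top\delta_t$. The projected update gives
$$
g_t(p_t-p)\le\frac{A_t}2\big((p_t-p)^2-(p_{t+1}-p)^2\big)+\frac{g_t^2}{2A_t}.
$$
Summing by parts,
$$
\sum_t\Big(g_t(p_t-p)-\frac\alpha2\|\delta_t\|^2(p_t-p)^2\Big)\le\frac12+\sum_t\frac{g_t^2}{2A_t}.
$$
The quantities $p_t,\delta_t,A_t,w_t$ are determined before $f_t$ is drawn. By strong convexity, the expectation of the left side is at least $\mathbb E\sum_t\big(F_t(w_t)-F_t(a_t+p\delta_t)\big)$. On the right, the conditional mean of $g_t^2$ is at most $(\sigma^2+4L^2R^2)\|\delta_t\|^2$. Moreover, $\sum_t\alpha\|\delta_t\|^2/A_t\le\log A_T\le\log(1+4\alpha R^2T)$. □

These lemmas give our main result.

**Theorem 1.** *Algorithm 2 has the following guarantees.*

*(a) For ODM with probe (a), in every dimension,*
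$$
\text{D-Regret}_T=O\Big(\log T+\min\big\{T^{1/3}V_T^{2/3},\ \widehat V_T\big\}\Big).
$$

*(b) For ODM with probe (b), the same bound holds with $V_T\log T$ in place of $V_T$. Each round takes $O(dT\,\mathrm{polylog}\,T)$ arithmetic operations.*

*(c) For arbitrary losses satisfying Assumption 1, with probe (c),*
$$
\text{D-Regret}_T=O\Big(\log T+\min\big\{d^{1/6}T^{1/3}V_T^{2/3},\ \widehat V_T\big\}\Big).
$$

*Proof.* The candidate $\mathcal A_i$ passes through at most $i+2$ merges. Its memory $N$ satisfies $T/N\ge2^i\log T$, so by Lemma 4 these merges cost $O(T/N)$. By Lemma 3, the regret is $O(\Phi(N))$ for every $N\in\{1,2,\dots,2^m\}$.

Let $N^\star=(T/(\Gamma V_T))^{2/3}$, which is infinite if $V_T=0$. If $N^\star\ge1$, take the largest available $N\le N^\star$. Then $N\ge\frac12\min\{N^\star,T/\log T\}$, and
$$
\text{D-Regret}_T=O\big(\log T+T^{1/3}(\Gamma V_T)^{2/3}\big).
$$
If $N^\star<1$, the same estimate follows from the trivial bound $2LR^2T$. Lemma 1 supplies the three values of $\Gamma$.

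For $t\ge2$, the output $a_t$ of $\mathcal G$ satisfies $f_t(a_t)-f_t(w_t^\star)\le2\|f_t-f_{t-1}\|_\infty$ and is independent of $f_t$. Thus $\mathcal G$ has regret at most $2LR^2+2\widehat V_T$. Lemma 4 gives the second term of each minimum.

With probe (b), all the $X_t^j$ are vectors. They are computed from $\bar\phi'$, an explicit piecewise polynomial with $O(\log T)$ pieces of degree $O(\log T)$. There are $O(\log T)$ candidates, descent steps, scales and window sizes each. The output of $\mathcal G$ is a multiple of $z_{t-1}$, found by minimizing a univariate piecewise quadratic. This gives the operation count. □

The first term in the minimum of part (a) improves on $\sqrt{TV_T}$ by the factor $(T/V_T)^{1/6}$. The second term is the known guarantee of $\mathcal G$. The proof of (a) applies to any convex, nonnegative margin loss with a Lipschitz derivative, so it also covers regularized logistic regression. Probes (a) and (c) require suprema of nonconvex functions over $\mathcal B$, and we claim no efficient implementation for them.

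### Lower Bounds

The bounds below hold for all learners, including randomized learners that know the variation budget. The first uses the standard block construction, as in Besbes, Gur, and Zeevi (2015).

**Theorem 2.** *Fix any ODM parameters, any $d\ge1$ and any $V\in[0,T]$. For every learner there are distributions with $V_T\le V$ on which*
$$
\text{D-Regret}_T=\Omega\big(\log T+T^{1/3}V^{2/3}\big).
$$

*Proof.* Fix a unit vector $u$, and let $z_t=\pm u$ have mean $\beta_tu$. Where $|w^\top u|\le1-\theta$, the risk equals
$$
\tfrac12\|w\|^2+\lambda\Big(1-\frac{2\beta_t\,w^\top u}{1-\theta}+\frac{(w^\top u)^2}{(1-\theta)^2}\Big).
$$
Hence $w_t^\star=\kappa\beta_tu$, with $\kappa=2\lambda(1-\theta)/((1-\theta)^2+2\lambda)<1-\theta$. The excess risk of any $w$ is at least $\frac12(w^\top u-\kappa\beta_t)^2$. The risk is affine in $\beta_t$, so $V_T\le C\sum_t|\beta_{t+1}-\beta_t|$.

First let all $\beta_t$ equal one uniform draw from $[-1,1]$. Then $V_T=0$. The Bayes squared error for this parameter after $t-1$ observations is $2/(3(t+1))$. Summing over $t$ gives $\Omega(\log T)$.

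For $V>0$, divide time into blocks of length $n=\lceil(T/V)^{2/3}\rceil$, the last possibly shorter. On each block set $\beta_t=\pm c_0/\sqrt n$, with an independent uniform sign. There are at most $T/n$ changes, so $V_T\le V$ for a small enough constant $c_0\le\frac14$.

The two laws of a block's observations have KL divergence at most $4c_0^2\le\frac14$. By Pinsker's inequality, every guess of the current sign is wrong with probability at least $\frac14$. Each round therefore costs $\Omega(1/n)$, and the total is $\Omega(T^{1/3}V^{2/3})$. The larger of the two lower bounds is at least half their sum. □

For general smooth losses, the factor $d^{1/6}$ is necessary. The proof hides a small change of the risk among many random ridge functions. Feldman (2016) used ridge functions on nearly orthogonal directions to obstruct uniform convergence.

**Theorem 3.** *Let $R=1$, $\alpha=\frac12$, $L=\frac32$, $\sigma^2=2$ and $V\in(0,T]$. For every $d$ and every learner, there are strongly convex losses satisfying Assumption 1, with $V_T\le V$, on which*
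$$
\text{D-Regret}_T=\Omega\Big(\log T+\min\big\{d^{1/6}T^{1/3}V^{2/3},\ \sqrt{TV}\big\}\Big).
$$

*Proof.* The proof of Theorem 2 applies to $f_t(w)=\frac12\|w\|^2-w^\top z_t$, with $\kappa=1$. This gives the logarithmic term. It also gives the whole claim when $d<C_1^4$, for an absolute constant $C_1$ chosen below. Assume $d\ge C_1^4$ and set
$$
\rho=\max\{C_1d^{-1/4},(V/T)^{1/4}\}\le1,\qquad k=\lceil8/\rho^2\rceil,\qquad K=\lceil e^{4/\rho^2}\rceil .
$$

*Directions.* We use the restricted isometry property of random sign matrices (Baraniuk et al. 2008). For an absolute constant $C_0$, if $2\le k\le K$ and $d\ge C_0k\log K$, there are unit vectors $u_1,\dots,u_K\in\mathbb R^d$ such that the Gram matrix of any $k$ of them has spectrum in $[\frac12,\frac32]$. Here $k\log K\le45/\rho^4\le45d/C_1^4$, so such vectors exist once $C_1^4\ge45C_0$.

These vectors are at mutual distance at least 1. For each $w\in\mathcal W$, fewer than $k$ indices satisfy $|u_i^\top w|\ge\rho$. Otherwise we would have $8\le k\rho^2\le\frac32\|w\|^2\le6$.

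*Losses.* Define
$$
\chi(x)=\int_0^x\min\{[|a|-\rho]_+,\rho\}\,da .
$$
This function vanishes on $[-\rho,\rho]$ and has a 1-Lipschitz derivative. It satisfies $|\chi(x)-\rho x|\le\frac32\rho^2$ for all $x$.

Put $n=\lceil(T\rho/V)^{2/3}\rceil$, $r=1/(4\sqrt n)$ and $\beta=4r/\rho$. Since $\rho^4\ge V/T$, we have $n\ge\rho^{-2}$, so $\beta\le1$. In each block of $n$ rounds, draw an independent index $j$ uniformly from $[K]$, and use
$$
f_t(w)=\tfrac12\|w\|^2+\tfrac14\sum_{i\in[K]}\xi_{t,i}\,\chi(u_i^\top w)-Z_t\,u_j^\top w .
$$
Given the block indices, all the variables $\xi_{t,i}$ and $Z_t$ are independent. The signs $\xi_{t,i}$ have mean zero, except that $\mathbb E\xi_{t,j}=\beta$. The variable $Z_t$ equals $1/r$ with probability $r^2$ and is zero otherwise.

At any point of $\mathcal W$, fewer than $k$ ridge functions are active. The middle term therefore has a Hessian of norm at most $\frac38$ almost everywhere. Its gradient vanishes at $0$, and so has norm at most $\frac34$ on $\mathcal W$. Thus $f_t$ is $\frac12$-strongly convex and $\frac32$-smooth, and its gradient variance is at most $\frac9{16}+1\le2$.

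The risk is
$$
F_t(w)=\tfrac12\|w\|^2+\frac r\rho\big(\chi(u_j^\top w)-\rho\,u_j^\top w\big).
$$
Since $r\le\rho$, its gradient vanishes at $w_t^\star=ru_j\in\mathcal K$. It differs from $\frac12\|w\|^2$ by at most $\frac32r\rho$. Hence $V_T\le3r\rho T/n\le V$.

*Regret.* Fix a round. With probability at least $1-nr^2=\frac{15}{16}$, all earlier $Z_t$ in its block are zero. This event is independent of $j$ and of the signs. On it, the learner's information about $j$ is a function of the block's earlier signs.

Given $j$, these signs have KL divergence at most $n\beta^2=\rho^{-2}\le\frac14\log K$ from uniform signs. By Fano's inequality, every guess of $j$ is wrong with probability at least $\frac34-\log2/\log K\ge\frac12$. Apply this to the index of the point $ru_i$ nearest to $w_t$. It follows that $\|w_t-w_t^\star\|\ge r/2$ with probability at least $\frac{15}{32}$.

Averaged over the block indices, the regret is therefore $\Omega(Tr^2)=\Omega(T^{1/3}V^{2/3}\rho^{-2/3})$. Some fixed choice of indices attains this average. Substituting the value of $\rho$ finishes the proof. □

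Theorems 1(c) and 3 match for $d\le T/V$. The gradient noise in Theorem 3 has bounded variance, but its range grows with $n$. We do not claim that $d^{1/6}$ is optimal for uniformly bounded gradients.

Finally, we show that Theorem 1(a) cannot be deduced from the path-length bounds by any choice of comparator.

**Proposition 1.** *Let $n\ge16$ and let $T$ be a multiple of $2n$. There is a one-dimensional ODM problem with $V_T=O(T/n^2)$ such that every sequence $u_1,\dots,u_T$ satisfies*
$$
\sum_{t\in[T]}\big(F_t(u_t)-F_t(w_t^\star)\big)+T^{1/3}\Big(\sum_{t<T}|u_{t+1}-u_t|\Big)^{2/3}=\Omega(T/n)=\Omega\big(\sqrt{TV_T}\big).
$$

*Proof.* Take $\theta=\frac12$, $\lambda=4$, $\mu=1$ and $\epsilon=n^{-1/2}$. Let $F$ be the risk when $z$ is uniform on $\{\frac14,\frac12\}$. Let $\tilde F$ be the risk after the atom at $\frac12$ is split equally between $\frac12\pm\epsilon$.

Smoothness of $\phi$ gives $\|F-\tilde F\|_\infty=O(\epsilon^2)$. On the other hand, $F'(1)=0$ and $\tilde F'(1)=-4\epsilon(1-2\epsilon)$. The two minimizers are thus at a distance $\Delta\ge2\epsilon/L$.

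Alternate the two risks in blocks of length $n$, and group the blocks into consecutive pairs. In each pair, either $u_t$ stays at least $\Delta/3$ from the minimizer throughout one block, or it travels at least $\Delta/3$. The first case costs excess risk $\Omega(n\Delta^2)=\Omega(1)$. One of the two cases occurs in at least half of the pairs. So either the total excess risk is $\Omega(T/n)$, or the path length is $\Omega(T/n^{3/2})$. □

On this instance, Theorem 1(a) gives $O(\log T+T/n^{4/3})$.

## Conclusions

The minimax dynamic regret of ODM under drifting distributions is $\Theta(\log T+T^{1/3}V_T^{2/3})$, in every dimension and without knowledge of $V_T$. The gain over $\sqrt{TV_T}$ comes from tracking each spatial scale of the observed loss with its own memory. For general smooth losses the gain shrinks by a factor $d^{1/6}$ and disappears at $d=T/V_T$.

Our results are theoretical, and we have not optimized their dependence on the ODM parameters. It remains open whether the exact ODM rate is attainable in polynomial time. The dimension dependence for general smooth losses with uniformly bounded gradients is also open.
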